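\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lemma}{Lemma}
\def\tr{\mathrm{tr}}
\def\var{\mathrm{var}}
\def\dv{\mathrm{div}\,}
\def\cp{\stackrel{p}{\rightarrow}}
\def\cd{\stackrel{d}{\rightarrow}}
\def\pf{\noindent{\it Proof.} }
\def\qed{\hfill$\Box$\medskip}
\title{Optimality of the Inverse Norm Sign Test\\ beyond Elliptical Symmetry}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
The inverse norm sign test has the largest local power among weighted sign tests for a high dimensional location parameter. We ask whether any test at all can do better when the data are not elliptical. The model is $X=\theta+v\Gamma Z$, where $v$ is a random scale, $\Gamma$ is unknown, and the smooth symmetric vector $Z$ has independent components or satisfies a Poincar\'e inequality. If $n=o(p)$, then for each such law of $Z$ the test attains the asymptotic maximin power of an oracle who knows that law, the matrix $\Gamma\Gamma^T$ and the scale of every observation. The condition $n=o(p)$ is exact: whenever $n\ge cp$, some law with independent components admits a far more powerful test. For isotropic data with i.i.d.\ components and $n/p\to\infty$, we also find the optimal power, which is governed by the Fisher information of the components.

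\vspace{0.2cm}\noindent{\bf Keywords}: High dimensional data; Independent components; Maximin test; Spatial sign.
\end{abstract}

\section{Introduction}
When the dimension $p$ is fixed, the best test for a location parameter depends on the shape of the error distribution. Hallin and Paindaveine (2002) constructed optimal tests for elliptical densities, and Nordhausen et al.\ (2009) did so for independent components. In both models every non-normal density allows a gain over Hotelling's test. When $p$ exceeds the sample size $n$, the standard procedures are built from inner products of the observations (Bai and Saranadasa, 1996; Chen and Qin, 2010) or of their spatial signs (Wang et al., 2015). Much less is known about how far they are from optimal.

Feng (2015) found that, among weighted sign tests, the weight $1/|X_i|$ maximizes the local power whatever the elliptical law; see also Feng et al.\ (2021). Yan et al.\ (2025) reached the same conclusion for power weights and randomly scaled subexponential independent components. Chakraborty and Chaudhuri (2017) showed that tests based on means, signs and ranks have equal power under weak dependence, and that signs and ranks gain under random scaling. These results, like the account in Feng (2026), compare members of a given family of statistics. Bounds for all tests, or all invariant tests, are available in the Gaussian sequence model (Ingster and Suslina, 2003) and for the Rayleigh test against Fisher--von Mises--Langevin alternatives (Cutting et al., 2017). They leave open a question raised by the simulations of Feng (2015). There the inverse norm weight gains a great deal for elliptical heavy tails and very little for heavy tailed independent components. Is the test missing information in the second case?

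We prove that it is not, provided that $n=o(p)$ and the basis of the components is unknown. For each admissible error law, no test has a larger asymptotic maximin power, even if it is designed for that law. Thus the scale of an observation is the only non-normal feature that can be used, and the inverse norm weight uses it fully. The components need not be independent; a Poincar\'e inequality is enough. We then show that this uniform optimality holds if and only if $n=o(p)$, and that for i.i.d.\ components the whole fixed dimensional gain returns when $n/p\to\infty$.

The bound concerns each law separately, so it cannot be obtained by taking the normal law as a least favourable case. Nor does it follow from the Gaussian approximation of the matrix of inner products, which fails when $p=o(n^3)$ (Bubeck and Ganguly, 2018). Our proof has two parts. A differential inequality along the heat flow, in the spirit of the shift inequalities of Bobkov (1999), bounds the power of every test in terms of the null law of a single score. We then show that, given the data, this score is asymptotically the Gaussian one.

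\section{Uniformly Optimal Test}
\subsection{High Dimensional Inverse Norm Sign Test}
We observe
\begin{equation}\label{model}
X_i=\theta+v_i\Gamma Z_i,\qquad \Gamma=\Sigma^{1/2}O,\qquad i=1,\dots,n,
\end{equation}
and test $H_0:\theta=0$ against $H_1:\theta\ne0$. Here $\Sigma$ is positive definite and $O$ is orthogonal. The scales $v_i>0$ are i.i.d.\ and independent of the i.i.d.\ vectors $Z_i$, which have density $f$ on $\mathbb R^p$. Put $w_i=1/v_i$ and $\psi=-\nabla\log f$. A normal $f$ gives the elliptical normal scale mixtures, and $v_i\equiv1$ with a product density gives the independent component model.

We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms. All limits are taken as $(n,p)\to\infty$. The model may change with $(n,p)$, but the constants $L$ and $r>2$ in the following conditions may not.
\begin{itemize}
\item[(C1)] $\tr(\Sigma^4)=o\{\tr^2(\Sigma^2)\}$.
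\item[(C2)] $E(w_1^4)$ is finite and is $O\{(Ew_1^2)^2\}$.
\item[(C3)] $f$ is positive, even and $C^2$, $E(Z_1Z_1^T)=I_p$, and $\sup_z\|\nabla\psi(z)\|\le L$.
\item[(C4)] Either (a) the coordinates of $Z_1$ are independent, with $r$th absolute moments at most $L$; or (b) $\var\{h(Z_1)\}\le L\,E|\nabla h(Z_1)|^2$ for all locally Lipschitz $h$.
\end{itemize}
Conditions (C1) and (C2) correspond to the trace and weight conditions of Feng (2015); no positive moment of $v_i$ is required. Conditions (C3) and (C4)(a) cover standardized $t_\nu$ components for every $\nu>2$. Case (b) covers, for example, all even isotropic densities with $L^{-1}I_p\preceq\nabla\psi\preceq LI_p$.

Let $V_i=X_i/|X_i|^2$, the spatial sign weighted by the inverse norm. We use the statistic of Feng (2015) in the self-normalized form
\begin{equation}\label{stat}
T_n=\frac{\sum_{i\ne j}V_i^TV_j}{\{2\sum_{i\ne j}(V_i^TV_j)^2\}^{1/2}}.
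\end{equation}
The inverse norm sign test rejects if $T_n>z_\alpha=\Phi^{-1}(1-\alpha)$. Put
\[
\rho_n=\frac{\sqrt{2\tr(\Sigma^2)}}{nE(w_1^2)}.
\]

\begin{thm}\label{t1}
Under (C1)--(C4), for any sequences $O$ and $\theta$ with $|\theta|^2=O(\rho_n)$,
\[
T_n-|\theta|^2/\rho_n\cd N(0,1).
\]
\end{thm}
This extends the power formulas of Feng (2015) and Yan et al.\ (2025) to our conditions. It needs no relation between $n$ and $p$.

\subsection{Optimality among All Tests}
Fix $0<\alpha<1$ and $0<\delta<\delta'<\infty$, and let $\Theta_n=\{\theta:\delta\rho_n\le|\theta|^2\le\delta'\rho_n\}$. Keep $\Sigma$, $f$ and the law of $v_i$ fixed, so that $O$ is the only nuisance parameter. Tests $\phi_n$ have asymptotic level $\alpha$ if $\limsup\sup_OE_{0,O}\phi_n\le\alpha$. Their guaranteed power is
\[
\beta_n(\phi_n)=\inf_O\inf_{\theta\in\Theta_n}E_{\theta,O}\phi_n .
\]
Tests of asymptotic level $\alpha$ are asymptotically maximin if $\limsup\{\beta_n(\phi_n')-\beta_n(\phi_n)\}\le0$ for all other such tests $\phi_n'$. By Theorem \ref{t1}, the inverse norm sign test has asymptotic level $\alpha$ and its guaranteed power tends to $\Phi(-z_\alpha+\delta)$. Our main result is the matching bound.

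\begin{thm}\label{t2}
Assume (C1)--(C4) and $n=o(p)$. Let $\phi_n$ be any tests of asymptotic level $\alpha$. They may depend on $\Sigma$, on $f$, and on the law and the realized values of $v_1,\dots,v_n$. Then
\[
\limsup\beta_n(\phi_n)\le\Phi(-z_\alpha+\delta).
\]
\end{thm}

Two special cases are worth noting. If $v_i\equiv1$, the Chen--Qin statistic, normalized as in (\ref{stat}) with $V_i=X_i$, also satisfies Theorem \ref{t1}. It is therefore asymptotically maximin for each of these non-normal laws. If $\Sigma=I_p$ and $\phi_n$ is orthogonally invariant, neither its size nor its least power over $\Theta_n$ depends on $O$. The bound then holds at a single fixed error distribution, for all tests based on spatial signs, spatial ranks, distances or radial kernels.

The theorem rests on the following fact. With $\Sigma=I_p$, $v_i\equiv1$ and $O$ known, the efficient statistic would add up the products $\psi(Z_i)^T\psi(Z_j)$. With $O$ unknown, only the Gram matrix $G=(Z_i^TZ_j)_{i,j\le n}$ is available for predicting them.

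\begin{prop}\label{p1}
Under (C3), (C4) and $n=o(p)$,
\[
E\Big[E\{\psi(Z_1)^T\psi(Z_2)\mid G\}-Z_1^TZ_2\Big]^2=o(p).
\]
\end{prop}

\subsection{Necessity of the Dimension Condition}
In the next two theorems $\Sigma=I_p$, $v_i\equiv1$, and the coordinates of $Z_i$ are i.i.d.\ with a fixed density $g$.

\begin{thm}\label{t3}
For every $c>0$ and $\beta<1$ there is a mixture $g$ of three normal densities, satisfying (C3) and (C4), with the following property. Whenever $n\ge cp$, there are orthogonally invariant tests of asymptotic level $\alpha$ with $\liminf\beta_n(\phi_n)\ge\beta$.
\end{thm}

If $\limsup n/p>0$, Theorem \ref{t3} applies along a subsequence. Together with Theorems \ref{t1} and \ref{t2}, this gives the exact range of uniform optimality.

\begin{cor}
Along a sequence $(n,p)\to\infty$, the inverse norm sign test is asymptotically maximin in every model satisfying (C1)--(C4) if and only if $n=o(p)$.
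\end{cor}

At the other extreme the optimal power can be found for each $g$. Let $J=\int g'^2/g$. Since $g$ has variance one, $J\ge1$, with equality only for the normal density.

\begin{thm}\label{t4}
Assume (C3), $\int x^4g(x)\,dx<\infty$ and $n/p\to\infty$. All tests of asymptotic level $\alpha$ satisfy $\limsup\beta_n(\phi_n)\le\Phi(-z_\alpha+J\delta)$, and there are such tests with $\beta_n(\phi_n)\to\Phi(-z_\alpha+J\delta)$.
\end{thm}

For such a $g$, the efficiency of the inverse norm sign test relative to the best test is thus $1$ when $n/p\to0$ and $1/J$ when $n/p\to\infty$. The transition occurs at the sample size at which the mixing matrix becomes estimable (Auddy and Yuan, 2023). The impossibility of estimating $O$ would not by itself prove Theorem \ref{t2}, because a test need not estimate $O$.

\section{Simulation Scenarios}
We report no new simulations, but the results explain those of Feng (2015). All seven of his scenarios satisfy (C1)--(C4). The table reproduces four rows of his Table 2, for dense alternatives with $(n,p)=(40,800)$.
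\begin{center}
\begin{tabular}{lccc}\hline\hline
Empirical power (\%) & Chen--Qin & Spatial sign & Inverse norm\\\hline
(II) Elliptical $t_3$ & 31.7 & 69.1 & 77.5\\
(IV) Elliptical normal mixture & 6.4 & 54.2 & 65.7\\
(VI) Independent $t_3$ & 21.3 & 25.5 & 26.4\\
(VII) Independent normal mixtures & 36.8 & 41.0 & 40.1\\\hline\hline
\end{tabular}
\end{center}
In the first two rows the heavy tails come from $v_i$. In the last two they come from $Z_i$, and the fixed dimensional theory would promise a large gain there as well; for example, $J=2$ for $t_3$ components. Theorem \ref{t2} shows that, as $n/p\to0$, no test can guarantee any part of this gain without prior information about $O$.

\section{Discussion}
We have shown that one statistic, with no tuning parameter, is asymptotically maximin for each law in a large non-elliptical class, and that this is true exactly when $n=o(p)$. Our conditions require central symmetry and smoothness, so they exclude some elliptical laws, such as the uniform law on a sphere. We have not treated sparse alternatives or estimated coordinate scales.

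Two questions remain open. The first is the optimal power for a given $g$ when $n/p$ has a finite positive limit. The second is computational, since the tests in Theorems \ref{t3} and \ref{t4} use exhaustive optimization. The low degree bounds of Auddy and Yuan (2023) suggest that the inverse norm sign test may remain optimal among polynomial time tests until $n$ is of order $p^2$.

\section*{Appendix A: Auxiliary Lemmas}
We write $\|\cdot\|_k$ for the $L^k$ norm of a random variable, or of the length of a random vector, and $C$ for constants free of $n$ and $p$. Let $Z$ have density $f$ and coordinates $Z_{(l)}$, and abbreviate $\psi=\psi(Z)$ and $\psi_i=\psi(Z_i)$. We may take $r\le4$ in case (a), and we set $r=4$ in case (b). For a projection $P$, put $P^\perp=I_p-P$.

Let $s=\|\Sigma\|_F$ and $\tau=\tr\,\Sigma$. Condition (C1) gives $\|\Sigma\|=o(s)$, and then $s^2\le\|\Sigma\|\tau$ gives $s=o(\tau)$. Rescaling $v_i$ and $\Sigma$, we assume $Ew_1^2=1$, so that $\rho_n=\sqrt2s/n$. A limit that holds along every deterministic sequence of a parameter holds uniformly in that parameter; we use this without comment when conditioning. For a vector field $F$, put $DF=\psi^TF-\dv F$.

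\begin{lemma}\label{l1}
Assume (C3) and (C4), and fix $k\ge2$.
\begin{itemize}
\item[(i)] For every matrix $M$ with $p$ columns, $\|M\psi\|_k\le C_k\|M\|_F$ and $\|MZ\|_r\le C\|M\|_F$.
\item[(ii)] For symmetric $M$, the variable $\psi^TM\psi-\tr(M\nabla\psi)$ is centred and has $L^2$ norm at most $C\|M\|_F$. Also $\|\psi^TZ-p\|_2\le C\sqrt p$.
\item[(iii)] If $M\succeq0$ and $\|M\|=o(\tr M)$, then $Z^TMZ/\tr M\cp1$.
\item[(iv)] If $\|M\|_F^2\ge2k\|M\|^2>0$, then $\sup_bE|MZ+b|^{-k}\le C_k\|M\|_F^{-k}$.
\end{itemize}
\end{lemma}
\pf (i) By Minkowski's inequality it suffices to treat a single row $a^T$. Integrating $f(z-a)\ge f(z)\exp\{a^T\psi(z)-L|a|^2/2\}$ gives $Ee^{a^T\psi}\le e^{L|a|^2/2}$, which proves the first bound. The second follows from the Marcinkiewicz--Zygmund inequality in case (a), and from $\var\{(a^TZ)^2\}\le4L|a|^4$ in case (b).

(ii) Integration by parts gives $E(DF)=0$ and $E(DF)^2=E[F^T(\nabla\psi)F+\tr\{(\nabla F)^2\}]$ for smooth compactly supported $F$. By mollification, cut-off and (i), both extend to $C^1$ fields with bounded derivative. Take $F=M\psi$ and $F(z)=z$.

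(iii) In case (b), $\var(Z^TMZ)\le4L\|M\|_F^2=o(\tr^2M)$. In case (a), the off-diagonal part has variance at most $2\|M\|_F^2$. For the diagonal part, the von Bahr--Esseen inequality gives $E|\sum_lM_{ll}(Z_{(l)}^2-1)|^{r/2}\le C\|M\|^{r/2-1}\tr M$.

(iv) Let $x=Mz+b$, $R=(|x|^2+\epsilon)^{1/2}$ and $F=M^Tx/R^k$. Then $\dv F\ge(\|M\|_F^2-k\|M\|^2)R^{-k}$, so
\[
\tfrac12\|M\|_F^2\,ER^{-k}\le E(\psi^TF)\le\|M\psi\|_k\,(ER^{-k})^{1-1/k}.
\]
Use (i) and let $\epsilon\downarrow0$. \qed

\begin{lemma}\label{l2}
Let $V_1,\dots,V_n$ be any i.i.d.\ vectors with mean $m$. Let $A\succeq0$ and $a=\|A\|_F$ satisfy $\|A\|=o(a)$ and $|m|^2=O(a/n)$. Suppose that for each $\epsilon>0$ we can write $V_1=m+\xi+\Delta$, where $E\xi=0$, $E\xi\xi^T=A$,
\[
\|u^T\xi\|_4\le C_\epsilon\|u^T\xi\|_2\ \text{ for all }u,\qquad \limsup\|E\Delta\Delta^T\|_F/a\le\epsilon .
\]
Then
\[
\frac{\sum_{i\ne j}V_i^TV_j-n^2|m|^2}{\sqrt2\,na}\cd N(0,1),\qquad \frac{\sum_{i\ne j}(V_i^TV_j)^2}{n^2a^2}\cp1 .
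\]
\end{lemma}
\pf We have $E(\xi_1^T\xi_2)^2=a^2$ and $\|\xi_1^T\xi_2\|_4\le C_\epsilon\|A^{1/2}\xi\|_4\le C_\epsilon^2a$. By Theorem 1 of Hall (1984), $\sum_{i\ne j}\xi_i^T\xi_j/(\sqrt2na)\cd N(0,1)$ provided that
\[
E(\xi_1^TA\xi_2)^2+n^{-1}E(\xi_1^T\xi_2)^4=o(a^4).
\]
This holds because the first term is $\tr(A^4)$. Also $n^{-2}\sum_{i\ne j}(\xi_i^T\xi_j)^2$ has variance $O(a^4/n)$. So both conclusions hold for the $\xi_i$.

The kernel $(V_1-m)^T(V_2-m)-\xi_1^T\xi_2$ is degenerate and has $L^2$ norm at most $\{\epsilon+2\sqrt\epsilon+o(1)\}a$. Moreover $\var(m^TV_1)\le\{C\epsilon+o(1)\}a^2/n$. Hence, for $\epsilon<1$, passing from $\xi_i$ to $V_i$ changes the first ratio, and the square root of the second, by at most $C\sqrt\epsilon+o(1)$ in $L^2$. Let $\epsilon\downarrow0$. \qed

The next lemma takes the place of an expansion of the likelihood ratio.

\begin{lemma}\label{l3}
For each $n$, suppose that given random elements $(w,O)$, the vector $Y$ has a positive $C^2$ density $q$ with integrable first and second derivatives. Given $(Y,w,O)$, let $N$ be centred normal with a covariance matrix $B$ that depends only on $w$. Put
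\[
S=\tr\{B\nabla^2q(Y)\}/\{2q(Y)\}.
\]
Assume $\|S\|_2=O(1)$ and $E(S\mid Y,w)\cd N(0,\sigma^2)$. If tests $\phi$ satisfy $\limsup E\phi(Y,w)\le\alpha$, then $\limsup E\phi(Y+N,w)\le\Phi(-z_\alpha+\sigma)$.
\end{lemma}
\pf Let $\phi_t=E\{\phi(Y+\sqrt tN,w)\mid Y,w\}$ and $\beta(t)=E\phi_t$. We claim that
\[
\beta(t)=\beta(0)+\int_0^tE(\phi_uS)\,du .
\]
Conditionally on $(w,O)$, this follows for smooth compactly supported $\phi$ from the heat equation and two integrations by parts. Both sides are integrals of $\phi$ against finite signed measures, so the identity extends to all bounded measurable $\phi$. Averaging over $(w,O)$ proves the claim.

In this identity $S$ can be replaced by $E(S\mid Y,w)$. By the assumptions, the latter can be coupled with a standard normal variable $\mathcal N$ so that its $L^1$ distance from $\sigma\mathcal N$ is $\epsilon_n\to0$. Since $0\le\phi_t\le1$, the Neyman--Pearson lemma gives $E(\phi_t\mathcal N)\le\Phi'\{\Phi^{-1}(\beta(t))\}$. Hence, almost everywhere,
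\[
\beta'\le\sigma\,\Phi'\{\Phi^{-1}(\beta)\}+\epsilon_n .
\]
Fix $\alpha'\in(\alpha,1)$ and $\sigma'>\sigma$, and put $b=\Phi(-z_{\alpha'}+\sigma')$. For large $n$ we have $\beta(0)<\alpha'$, and $(\Phi^{-1}\circ\beta)'<\sigma'$ almost everywhere on $\{\alpha'\le\beta\le b\}$. So $\beta$ cannot pass from $\alpha'$ to $b$ in unit time, and $\beta(1)\le b$. Let $\alpha'\downarrow\alpha$ and $\sigma'\downarrow\sigma$. \qed

\section*{Appendix B: Technical Details}
\subsection*{B1: Proof of Theorem \ref{t1}}
Drop the index $i$. Let $\varepsilon=\Gamma Z$, and for $0\le t\le1$ put $x_t=\varepsilon+tw\theta$ and $\gamma_t=\tau/|x_t|^2$. Multiplying every $V_i$ by $\tau$ does not change $T_n$, so we take $V=w\gamma_1x_1$. Since $|\theta|^2=O(s/n)=o(\tau)$, Lemma \ref{l1}(iii) gives $\gamma_t\cp1$ uniformly in $t$. Lemma \ref{l1}(iv) gives $E(\gamma_t^k\mid w)\le C_k$ eventually, for every $k$. Thus $\sup_t\|\gamma_t-1\|_k\to0$ for every $k$.

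By symmetry $E(w\gamma_0x_0)=0$. Therefore
\[
m=EV=\int_0^1E\{w^2(\gamma_tI_p-2\gamma_t^2x_tx_t^T/\tau)\}\,\theta\,dt .
\]
Here $E(w^2\gamma_t)\to1$. For a unit vector $u$, H\"older's inequality, applied conditionally on $w$, gives $E\{w^2\gamma_t^2(u^Tx_t)^2\}\le C(\|\Sigma\|+|\theta|^2)=o(\tau)$. So $|m-\theta|=o(1)|\theta|$.

Next,
\[
V=m+w\varepsilon+\zeta+(w^2\gamma_1\theta-m),\qquad\zeta=w(\gamma_1-1)\varepsilon .
\]
The last term in $V$ has mean squared length $O(|\theta|^2)=o(s)$. By Lemma \ref{l1}(i), applied twice, $\|\varepsilon_1^T\varepsilon_2\|_r\le Cs$. With $1/k=1/2-1/r$, this gives
\[
\|E\zeta\zeta^T\|_F=\|\zeta_1^T\zeta_2\|_2\le\|w_1w_2\varepsilon_1^T\varepsilon_2\|_r\,\|\gamma_1-1\|_k^2=o(s).
\]
In case (b), take $\xi=w\varepsilon$. In case (a), take $\xi=w\Gamma\tilde Z$, where each coordinate of $Z$ is truncated at a large constant and rescaled to variance one. The covariance matrix of $w\varepsilon-\xi$ is then at most an arbitrarily small multiple of $\Sigma$. In both cases Lemma \ref{l2} applies with $A=\Sigma$ and proves the theorem.

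The same choice of $\xi$ shows that Lemma \ref{l2} applies to $w\varepsilon$ itself, and to $X$ when $v\equiv1$. \qed

\subsection*{B2: Proof of Proposition \ref{p1}}
Steps 2 and 3 show that $Z_1^TZ_2/\sqrt p$ is nearly normal given the other inner products. They use the two-copy argument of Diaconis and Freedman (1984) for a posterior law, as is done for Gaussian measurements in the work described by Reeves (2016). Step 4 passes from laws to scores by means of vector fields adapted to the conditioning, an idea of Ball et al.\ (2003).

\medskip\noindent{\it Step 1: reduction to one observation.}
Let $P$ project onto the span of some of the $Z_j$, $j\ne i$, and let $\Pi$ project onto the span of these vectors and $Z_i$. Put $\eta=\psi_i-Z_i$. Lemma \ref{l1} gives $|Z_i|^2/p\cp1$, $\eta^TZ_i=o_p(p)$ and $E|PZ_i|^2+E|P\eta|^2\le Cn$. Hence
\begin{equation}\label{proj}
|\Pi\psi_i-Z_i|^2=|P\eta|^2+(\eta^TP^\perp Z_i)^2/|P^\perp Z_i|^2=o_p(p).
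\end{equation}

From now on $Z=Z_1$, $\mathcal Z=(Z_2,\dots,Z_n)$, and $P$ projects onto the span of $Z_3,\dots,Z_n$. Define
\[
a=\frac{P^\perp Z_2}{|P^\perp Z_2|},\quad Q=P^\perp-aa^T,\quad c=a+\frac{Q\psi_2}{\sqrt p},\quad y=a^TZ,\quad\varrho=|P^\perp Z|,\quad h=(PZ,\varrho).
\]
The matrix $G$ is a function of $(y,h,\mathcal Z)$. The vectors $Z_2/\sqrt p-a$ and $\psi_2/\sqrt p-c$ are independent of $Z$ and bounded in $L^r$. Both tend to zero in probability, the second by (\ref{proj}). Therefore
\[
\|(\psi_1^T\psi_2-Z_1^TZ_2)/\sqrt p-\chi\|_2\to0,\qquad\text{where }\chi=c^T\psi(Z)-a^TZ .
\]
As $\chi$ is bounded in $L^r$, it suffices to prove
\begin{equation}\label{goal}
E\big|E(\chi\mid y,h,\mathcal Z)\big|\to0 .
\end{equation}

\noindent{\it Step 2: two conditional copies are nearly orthogonal.}
In this step and the next we condition on $Z_3,\dots,Z_n$, so that $P$ is deterministic, of rank $m=n-2$. Let $Z'$ be a conditionally independent copy of $Z$ given $h$, with $(Z,Z')$ independent of $Z_2$. We show that
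\begin{equation}\label{overlap}
E|Z^TZ'|=o(p).
\end{equation}
Write $Z=PZ+\varrho\omega$ and $Z'=PZ+\varrho\omega'$. Given $\omega$, the pair $(x,\varrho)=(PZ,\varrho)$ has density proportional to $f(x+\varrho\omega)\varrho^{p-m-1}$. By Lemma \ref{l1}(i) and (iv), the mean conditional Fisher information of $\zeta=(PZ,\sqrt p\,\varrho)$ is
\[
E|P\psi|^2+p^{-1}E\{\omega^T\psi-(p-m-1)/\varrho\}^2\le Cn .
\]
By Stam's inequality, a density on $\mathbb R^d$ with Fisher information $\mathcal J$ has entropy at least $\frac d2\log(2\pi ed/\mathcal J)\ge-\mathcal J/2$. So the conditional entropy of $\zeta$ given $\omega$ is at least $-Cn$. Comparison with a normal law bounds its unconditional entropy by $\frac m2\log(2\pi e)+\frac12\log(2\pi ep^2)$. The mutual informations therefore satisfy
\[
I(Z;\omega')\le I(h;\omega')=I(h;\omega)\le C(n+\log p)=o(p).
\]

For every $\epsilon>0$ there are a constant $K$ and functions $Z^\flat$, $Z^\sharp$ of $Z$ such that
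\begin{equation}\label{split}
Z=Z^\flat+Z^\sharp,\qquad E|Z^\sharp|^2\le\epsilon^2p,\qquad E\exp(u^TZ^\flat)\le\exp(K|u|^2)\ \text{ for all }u.
\end{equation}
In case (a), truncate the coordinates. In case (b), we use the forward--backward decomposition of Lyons and Zheng (1988). Let $dW_t=-\psi(W_t)dt+\sqrt2\,dB_t$ with $W_0=Z$, a stationary reversible diffusion. By reversibility, both vectors $\pm(W_K-W_0)+\int_0^K\psi(W_t)dt$ have law $N(0,2KI_p)$. Since $W_0-W_K$ is half their difference, $E\exp\{u^T(W_0-W_K)\}\le\exp(K|u|^2)$. Take $Z^\sharp=E(W_K\mid W_0)$. The Poincar\'e inequality gives $E|Z^\sharp|^2\le e^{-2K/L}p$, and Jensen's inequality gives the bound for $Z^\flat$.

By (\ref{split}) and the Donsker--Varadhan inequality, for all $\lambda>0$,
\[
\lambda E|\omega'^TZ^\flat|\le I(Z;\omega')+\log2+K\lambda^2 .
\]
Taking $\lambda^2=1+I(Z;\omega')$ gives $E|\omega'^TZ|\le\epsilon\sqrt p+o(\sqrt p)$. As $\epsilon$ is arbitrary, $Z^TZ'=|PZ|^2+\varrho\,\omega'^TZ=o_p(p)$. Finally $|Z^TZ'|/p\le|Z|^2/p$, which is bounded in $L^{r/2}$. This proves (\ref{overlap}).

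\medskip\noindent{\it Step 3: a conditional central limit theorem.}
We show that for every real $t$,
\begin{equation}\label{cclt}
E\big|E(e^{ity}\mid h,\mathcal Z)-e^{-t^2/2}\big|\to0 .
\end{equation}
Put $H(x)=E\{\exp(itZ^Tx/\sqrt p)\mid h\}$. Since $y=Z^TZ_2/\sqrt p+o_p(1)$, it suffices to show $H(Z_2)\cp e^{-t^2/2}$. Let $\hat f$ be the characteristic function of $f$.

In case (a), Lyapunov's theorem gives $\hat f(x)=e^{-|x|^2/2}+o(1)$ when $|x|=O(1)$ and $\max_l|x_l|\to0$. Now $\max_l|Z_{(l)}|=o_p(\sqrt p)$, and $|Z-Z'|^2/p\cp2$ by (\ref{overlap}). The claim follows from
\[
EH(Z_2)=E\hat f(tZ/\sqrt p)\to e^{-t^2/2},\qquad E|H(Z_2)|^2=E\hat f\{t(Z-Z')/\sqrt p\}\to e^{-t^2}.
\]

In case (b), $|\nabla H|^2\le t^2\|E(ZZ^T\mid h)\|/p$. Since $|Z|$ is a function of $h$,
\[
E\|E(ZZ^T\mid h)\|\le E\big[E\{(Z^TZ')^2\mid h\}\big]^{1/2}\le(p\,E|Z^TZ'|)^{1/2}=o(p).
\]
The Poincar\'e inequality for $Z_2$ now gives $H(Z_2)-E\{\hat f(tZ/\sqrt p)\mid h\}\to0$ in $L^2$. As $\hat f$ is 1-Lipschitz, we also have $\var\{\hat f(tZ/\sqrt p)\}\le Lt^2/p$. It remains to find the limit of $\kappa(t)=E\hat f(tZ/\sqrt p)$. We use second order concentration, as in Bobkov et al.\ (2020). The odd field $\mu(z)=E\{Z_2\sin(tz^TZ_2/\sqrt p)\}$ has derivative
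\[
\nabla\mu(z)=\frac t{\sqrt p}\Big[\hat f(tz/\sqrt p)I_p+E\{(Z_2Z_2^T-I_p)\cos(tz^TZ_2/\sqrt p)\}\Big].
\]
The last expectation has Frobenius norm at most $2\sqrt L$, because $\var(Z_2^TMZ_2)\le4L\|M\|_F^2$ for all $M$. Applying the Poincar\'e inequality to each coordinate gives $E|\mu(Z)-t\kappa(t)Z/\sqrt p|^2=O(1/p)$, locally uniformly in $t$. Hence
\[
-\kappa'(t)=E\{Z^T\mu(Z)\}/\sqrt p=t\kappa(t)+O(p^{-1/2}).
\]
Since $\kappa(0)=1$, we get $\kappa(t)\to e^{-t^2/2}$, and (\ref{cclt}) follows.

\medskip\noindent{\it Step 4: convergence of the score.}
Fix $K>1$ and let $\mathcal A=\{|y|\le K+1,\ p/2\le\varrho^2\le2p\}$. For large $p$ we have $|QZ|^2\ge p/3$ on $\mathcal A$. For $d\in\{a,c\}$ define
\[
F_d(z)=d-(d^Tz)\,Qz/|Qz|^2 .
\]
Then $PF_d=0$, $z^TF_d=0$ and $a^TF_d=1$. With $q=\tr\,Q=p-n+1$,
\[
DF_d=d^T\psi-\frac{(d^Tz)(\psi^TQz-q+2)-d^TQz}{|Qz|^2}.
\]
Lemma \ref{l1}(i) and H\"older's inequality give $\|\psi^TQ^\perp Z\|_2\le Cn$. So $\|\psi^TQZ-q\|_2\le C(\sqrt p+n)=o(p)$ by Lemma \ref{l1}(ii). Consequently
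\begin{equation}\label{div}
\|(DF_c-c^T\psi)1_{\mathcal A}\|_1\to0,\qquad\|(DF_a-a^T\psi)1_{\mathcal A}\|_2\to0 .
\end{equation}

Given $\mathcal Z$, the level sets of $h$ are spheres, and Lebesgue measure disintegrates into their uniform measures. The field $F_d$ is tangent to all these spheres, so its divergence on each of them equals $\dv F_d$. Let $u(y,h,\mathcal Z)$ be bounded, measurable, uniformly Lipschitz in $y$, and zero off $\mathcal A$. The divergence theorem on each sphere gives
\begin{equation}\label{ibp}
E(\partial_yu)=E(u\,DF_c),\qquad E(\chi\,\partial_yu)=E\{u\,(\chi DF_a-F_a^T\nabla\chi)\}.
\end{equation}
For large $p$ we have $|F_a|\le2$ on $\mathcal A$. Also $|\nabla\chi|\le L|c|+1$. With (\ref{div}), this gives
\begin{equation}\label{reg}
|E(\chi\,\partial_yu)|\le C\sup|u| .
\end{equation}

Let $b(y,h,\mathcal Z)$ be the sign of $E(\chi\mid y,h,\mathcal Z)$, multiplied by the indicator of $\{|y|\le K,\ p/2\le\varrho^2\le2p\}$. Since $Ey^2=1$ and $\varrho^2/p\cp1$, the left side of (\ref{goal}) is at most $E(b\chi)+C/K+o(1)$. Let $b_\epsilon$ be the convolution of $b$ in $y$ with a smooth probability density supported in $[-\epsilon,\epsilon]$, where $\epsilon<1$. The function $u=\int_{-\infty}^y(b-b_\epsilon)$ vanishes off $\mathcal A$ and satisfies $|u|\le\epsilon$. Apply (\ref{reg}) to $u$, and the first parts of (\ref{div}) and (\ref{ibp}) to $b_\epsilon$. We obtain
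\[
E(b\chi)\le C\epsilon+E(\ell)+o(1),\qquad\ell=\partial_yb_\epsilon-yb_\epsilon .
\]
For each $(h,\mathcal Z)$, the function $\ell$ has integral zero against $N(0,1)$. Its Fourier transform in $y$ is bounded by $C_{K,\epsilon}/(1+t^2)$. Fourier inversion, (\ref{cclt}) and dominated convergence give $E(\ell)\to0$. Letting $\epsilon\downarrow0$ and then $K\to\infty$ proves (\ref{goal}). \qed

\subsection*{B3: Proof of Theorem \ref{t2}}
Fix $\sigma\in(\delta,\delta')$ and put $\lambda=\sqrt2\sigma/(ns)$. Draw $O$ from Haar measure and, under the alternative, draw $\theta$ independently from $N(0,\lambda\Sigma^2)$. Then $|\theta|^2$ has mean $\sigma\rho_n$ and variance $2\lambda^2\tr(\Sigma^4)=o(\rho_n^2)$. So $P(\theta\in\Theta_n)\to1$, and it suffices to bound the average power.

The test is a function of $w=(w_i)$ and of the vectors
\[
w_i\Sigma^{-1/2}X_i=Y_i+w_i\Sigma^{-1/2}\theta,\qquad Y_i=OZ_i .
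\]
This is the setting of Lemma \ref{l3}, with $Y=(Y_i)$ and $B=\lambda\,ww^T\otimes\Sigma$. Writing $M=O^T\Sigma O$, we have
\begin{equation}\label{score}
S=\frac\lambda2\sum_{i\ne j}w_iw_j\psi_i^TM\psi_j+\frac\lambda2\sum_iw_i^2\big[\psi_i^TM\psi_i-\tr\{M\nabla\psi(Z_i)\}\big].
\end{equation}
By Lemma \ref{l1}(i) and (ii), the two terms have $L^2$ norms $O(1)$ and $O(n^{-1/2})$. Put
\[
R_{ij}=E(\psi_i^TM\psi_j-Z_i^TMZ_j\mid Y).
\]
We claim that $\|R_{12}\|_2=o(s)$. Write $M=(\tau/p)I_p+M_0$, so that $\tr M_0=0$ and $s^2=\tau^2/p+\|M_0\|_F^2$.

The law of $Y$ given $(Z_i)$ depends only on $G$, and $G$ is a function of $Y$. For functions of $(Z_i)$, conditioning on $Y$ is therefore the same as conditioning on $G$. By Proposition \ref{p1}, the part $(\tau/p)I_p$ contributes $o(\tau/\sqrt p)=o(s)$ to $\|R_{12}\|_2$.

For the part $M_0$, let $\Pi$ project onto the span of $Z_1,\dots,Z_n$. Given $(Z_i)$ and $Y$, the matrix $O\Pi$ is known, and the law of $O$ is invariant under right multiplication by the orthogonal maps that fix this span. So the conditional mean of $M_0$ is $\Pi M_0\Pi-\tr(M_0\Pi)\Pi^\perp/(p-n)$. Thus $M_0$ contributes $E\{\tr(M_0H)\mid Y\}$, where
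\[
H=(\Pi\psi_2)(\Pi\psi_1)^T-Z_2Z_1^T-\frac{\psi_1^T\Pi^\perp\psi_2}{p-n}\,\Pi .
\]
By (\ref{proj}) and $\|\Pi\|_F=\sqrt n$, we have $\|H\|_F/p\cp0$. This ratio is bounded in $L^r$, so $E\|H\|_F^2=o(p^2)$. The traceless symmetric matrices form an irreducible representation of the orthogonal group, of dimension $(p-1)(p+2)/2$. The second moment operator of $M_0$ on this space is therefore scalar. Since $H$ is independent of $O$,
\[
E\{\tr(M_0H)\}^2\le\frac{2s^2E\|H\|_F^2}{(p-1)(p+2)}=o(s^2).
\]
This proves the claim.

Replacing $Z_k$ by $-Z_k$ preserves the joint law. It changes the sign of $R_{ij}$ if $k\in\{i,j\}$ and leaves $R_{ij}$ unchanged otherwise. So the $R_{ij}$, $i<j$, are orthogonal. They are also independent of $w$. Hence $\lambda\sum_{i\ne j}w_iw_jR_{ij}\to0$ in $L^2$, and
\[
E(S\mid Y,w)=\frac{\sigma}{\sqrt2\,ns}\sum_{i\ne j}(w_i\Gamma Z_i)^T(w_j\Gamma Z_j)+o_p(1)\cd N(0,\sigma^2),
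\]
by the last remark in B1. Lemma \ref{l3} gives $\limsup\beta_n(\phi_n)\le\Phi(-z_\alpha+\sigma)$. Let $\sigma\downarrow\delta$. \qed

\subsection*{B4: Proof of Theorem \ref{t3}}
We may assume $c\le1$. Let $t,\kappa\in(0,1/2)$ be constants to be chosen. Let $S$ and $N$ be independent $n\times p$ matrices with i.i.d.\ entries. Those of $N$ are standard normal. Those of $S$ equal $\pm\{(1-t)/\kappa\}^{1/2}$ with probability $\kappa/2$ each, and are zero otherwise. Let $g$ be the density of $S_{11}+\sqrt tN_{11}$. It satisfies (C3) and (C4)(a), since $(\log g)''+1/t$ is $t^{-2}$ times a conditional variance of the bounded variable $S_{11}$. Our test will be invariant, so we take $O=I_p$. The data matrix is then $X={\bf1}\theta^T+S+\sqrt tN$, and $\rho_n=\sqrt{2p}/n$.

Write $[A]$ for a matrix $A$ with its diagonal set to zero, and put $K=[SS^T]$. Let $\mathcal K$ be the set of values of $K$ that are possible when $S$ has at most $2\kappa np$ nonzero entries. Then
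\[
\log|\mathcal K|\le\ell=2\kappa np\log(e/\kappa).
\]
Let $\hat K$ be the element of $\mathcal K$ nearest to $[XX^T]$ in Frobenius norm, averaged in case of ties. We reject when
\[
W=\frac{{\bf1}^T([XX^T]-\hat K){\bf1}}{n\sqrt{2p}}>\frac\delta2 .
\]
Let $W_0$ be the same expression with $K$ in place of $\hat K$. It has mean $(1-1/n)|\theta|^2/\rho_n$ and variance at most $2t+o(1)$, uniformly over $|\theta|^2\le\delta'\rho_n$. Choose $t$ with $32t/\delta^2<\frac12\min(\alpha,1-\beta)$. By Chebyshev's inequality, it suffices to prove that $\Delta=\hat K-K$ satisfies
\begin{equation}\label{need}
\lim_{\kappa\downarrow0}\ \limsup_{n,p}\ \sup_{|\theta|^2\le\delta'\rho_n}E_\theta\min\Big(1,\frac{|{\bf1}^T\Delta{\bf1}|}{n\sqrt p}\Big)=0 .
\end{equation}

First let $\theta=0$ and put $R=3\sqrt{n/c}$. A $d\times d$ matrix of i.i.d.\ standardized entries with finite fourth moment has norm $\{2+o_p(1)\}\sqrt d$ (Yin et al., 1988). So, with probability tending to one, $\|S\|\le R$, $\|N\|\le R$ and $K\in\mathcal K$. The least squares property then gives
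\[
\|\Delta\|_F\le2\max_{A}\tr\{A\,\Xi(N)\},\qquad\Xi(N)=[\sqrt t(SN^T+NS^T)+tNN^T],
\]
where $A$ runs over the matrices $(K'-K)/\|K'-K\|_F$, $K'\in\mathcal K$, with $0/0=0$. Let $\bar N$ be the Frobenius projection of $N$ onto the convex set $\{\|\cdot\|\le R\}$. Given $S$ with $\|S\|\le R$, each $\tr\{A\,\Xi(\bar N)\}$ is a $4R$-Lipschitz function of $N$. It has mean zero, because the law of $\bar N$ is invariant under sign changes of its rows. By Gaussian concentration, the maximum over $A$ exceeds $8R\sqrt\ell$ with probability at most $e^{-\ell}$. Hence the event
\[
\mathcal E=\{\|N\|\le R,\ \|\Delta\|_F\le\epsilon n\sqrt p\},\qquad\epsilon=48\{2\kappa\log(e/\kappa)/c\}^{1/2},
\]
has null probability tending to one.

We now pass to $\theta\ne0$. On the null space put $u=N\theta/\sqrt t$ and $\sigma^2=|\theta|^2/t$. The likelihood ratio of $(X,S)$ is $\prod_i\exp(u_i-\sigma^2/2)$. Multiplying the rows of $(X,S)$ by signs $e=(e_i)$ preserves the null law and turns ${\bf1}^T\Delta{\bf1}$ into $e^T\Delta e$. Averaging over $e$ gives, for bounded $F$,
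\begin{equation}\label{flip}
E_\theta F({\bf1}^T\Delta{\bf1})=E_0\{\Lambda\,E_eF(e^T\Delta e)\},\qquad\Lambda=\prod_i\exp(-\sigma^2/2)\cosh u_i ,
\end{equation}
where under $E_e$ the signs are independent with means $b_i=\tanh u_i$. Here
\[
E_0\Lambda^2=\cosh^n(\sigma^2)\le\exp\{\delta'^2/(ct^2)\},
\]
a bound that does not depend on $\kappa$.

Let $\bar\Delta=(\Delta^2)^{1/2}$. Since $\Delta$ has zero diagonal, expanding around $b$ gives
\[
E_e|e^T\Delta e|\le|b^T\Delta b|+2|\Delta b|+\sqrt2\|\Delta\|_F\le2b^T\bar\Delta b+3\|\Delta\|_F\le4u^T\bar\Delta u+(3+4|b-u|^2)\|\Delta\|_F .
\]
We have $E_0|b-u|^2\le15n\sigma^6\to0$. Both $\Delta$ and $\mathcal E$ are invariant under signed permutations of the columns of $(S,N)$. So $E_0(N^T\bar\Delta N1_{\mathcal E})$ is a scalar matrix, and
\[
E_0(u^T\bar\Delta u1_{\mathcal E})=\frac{\sigma^2}pE_0\{\tr(\bar\Delta NN^T)1_{\mathcal E}\}\le\frac{\sigma^2}p\cdot\epsilon n\sqrt p\cdot R^2\sqrt p\le C\epsilon n\sqrt p ,
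\]
with $C$ depending only on $c$, $t$ and $\delta'$. By (\ref{flip}) and the Cauchy--Schwarz inequality, the expectation in (\ref{need}) is at most $C\sqrt\epsilon+o(1)$, with another such constant. Since $\epsilon\to0$ as $\kappa\downarrow0$, (\ref{need}) follows. \qed

\subsection*{B5: Proof of Theorem \ref{t4}}
For the bound, repeat the start of B3 with $O=I_p$ fixed. By Lemma \ref{l2} with $\xi=\psi(Z)$ and $A=JI_p$, the score (\ref{score}) tends in law to $N(0,J^2\sigma^2)$. Lemma \ref{l3} gives the bound.

If $g$ is normal, Theorem \ref{t1} shows that the bound is attained. So let $g$ be non-normal. We need a stable form of P\'olya's characterization of the normal law:
\begin{equation}\label{rigid}
\text{if }|q|=1\text{ and }q^TZ\cd g,\text{ then }\max_l|q_l|\to1 .
\end{equation}
Suppose instead that $\max_l|q_l|\le\gamma<1$ along a subsequence. Let $\mathcal T\nu$ be the law of $\sum_lq_l\xi_l$, with $\xi_l$ i.i.d.\ from $\nu$. The map $\mathcal T$ does not increase the Wasserstein distance $W_2$ between centred laws. Weak convergence and equality of variances give $W_2(\mathcal Tg,g)\to0$. Hence $W_2(\mathcal T^jg,g)\le jW_2(\mathcal Tg,g)\to0$ if $j\to\infty$ slowly. But $\mathcal T^jg$ is the law of a normalized sum with weights at most $\gamma^j$, so it tends to $N(0,1)$. This contradiction proves (\ref{rigid}).

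Take any sequences $O$ and $\theta$ with $|\theta|^2\le\delta'\rho_n$, and note that $|\theta|\to0$. Put $k=\lfloor\sqrt{np}\rfloor$, so that $p=o(k)$ and $k=o(n)$. For a unit vector $x$, let $F_x$ be the distribution function of $x^TX_1$, and let $\hat F_x$ be its empirical version from the first $k$ observations. Let $F_g$ be the distribution function of $g$. From a countable dense set of orthogonal matrices, choose $\hat O$ whose columns $\hat o_j$ minimize $\max_j\|\hat F_{\hat o_j}-F_g\|_\infty$ to within $1/n$.

Half-spaces have VC dimension $p+1$, so $\sup_x\|\hat F_x-F_x\|_\infty=O_p(\sqrt{p/k})=o_p(1)$. The map $x\mapsto F_x$ is continuous in the supremum norm, and $\|F_x-F_g\|_\infty\to0$ uniformly over the columns $x$ of $O$. Hence $\max_j\|F_{\hat o_j}-F_g\|_\infty\cp0$. By (\ref{rigid}), the rows $q_j$ of $Q=\hat O^TO$ are uniformly within $o_p(1)$ of signed coordinate vectors, and by orthogonality these coordinates are distinct. Condition on the first $k$ observations and apply a signed permutation to the coordinates of $Z$. We may then treat $Q$ as deterministic, with $\max_j|q_j-e_j|\to0$, where $e_j$ is the $j$th coordinate vector.

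Let $\chi\ne0$ be an odd, smooth, compactly supported function, applied coordinatewise. Use the statistic (\ref{stat}) on the remaining observations, with
\[
V_i=\chi(\hat O^TX_i)=\chi(QZ_i+\mu),\qquad\mu=\hat O^T\theta .
\]
By symmetry, the mean $m$ of $V_i$ has coordinates $m_j=\mu_j\{\int\chi'g+o(1)\}$, uniformly in $j$. With $\xi=\chi(Z)$ and $\Delta=V-m-\xi$, we have $E|\Delta|^2=o(p)$.

We next show that the covariance matrix of $V$ has bounded norm. For a unit vector $u$, let $F(z)=u^T\chi(Qz+\mu)$. Then $|\nabla F|\le C$ and $|\partial_l^2F|\le Cc_l$, where $c_l=\sum_j|u_j|Q_{jl}^2$ and $\sum_lc_l^2\le1$. Let $Z'$ and $Z''$ be obtained from $Z$ by two independent resamplings of its $l$th coordinate. Then
\[
|F(Z)-F(Z')|\le|Z_{(l)}-Z'_{(l)}|\big\{|\partial_lF(Z'')|+Cc_l(|Z_{(l)}|+|Z'_{(l)}|+|Z''_{(l)}|)\big\}.
\]
Since $Z''$ is independent of $(Z_{(l)},Z'_{(l)})$ and $g$ has a fourth moment, the Efron--Stein inequality gives $\var\{F(Z)\}\le C$.

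It follows that $\|E\Delta\Delta^T\|_F^2\le CE|\Delta|^2=o(p)$. By Lemma \ref{l2} with $A=(\int\chi^2g)I_p$, the statistic minus $J_\chi|\theta|^2/\rho_n$ tends in law to $N(0,1)$, where $J_\chi=(\int\chi g')^2/\int\chi^2g$. As $\chi\to-g'/g$ in $L^2(g)$, we have $J_\chi\to J$. Letting $\chi$ approach $-g'/g$ sufficiently slowly with $n$ gives the required tests. \qed

\section*{References}
{\small
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt}
\item Auddy, A. and Yuan, M. (2023). Large dimensional independent component analysis: statistical optimality and computational tractability. arXiv:2303.18156.
\item Bai, Z. and Saranadasa, H. (1996). Effect of high dimension: by an example of a two sample problem. {\it Statist. Sinica} 6, 311--329.
\item Ball, K., Barthe, F. and Naor, A. (2003). Entropy jumps in the presence of a spectral gap. {\it Duke Math. J.} 119, 41--63.
\item Bobkov, S. G. (1999). The size of singular component and shift inequalities. {\it Ann. Probab.} 27, 416--431.
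\item Bobkov, S. G., Chistyakov, G. P. and G\"otze, F. (2020). Poincar\'e inequalities and normal approximation for weighted sums. {\it Electron. J. Probab.} 25.
\item Bubeck, S. and Ganguly, S. (2018). Entropic CLT and phase transition in high-dimensional Wishart matrices. {\it Int. Math. Res. Not.} 2018, 588--606.
\item Chakraborty, A. and Chaudhuri, P. (2017). Tests for high-dimensional data based on means, spatial signs and spatial ranks. {\it Ann. Statist.} 45, 771--799.
\item Chen, S. X. and Qin, Y.-L. (2010). A two-sample test for high-dimensional data with applications to gene-set testing. {\it Ann. Statist.} 38, 808--835.
\item Cutting, C., Paindaveine, D. and Verdebout, T. (2017). Testing uniformity on high-dimensional spheres against monotone rotationally symmetric alternatives. {\it Ann. Statist.} 45, 1024--1058.
\item Diaconis, P. and Freedman, D. (1984). Asymptotics of graphical projection pursuit. {\it Ann. Statist.} 12, 793--815.
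\item Feng, L. (2015). Optimal sign test for high dimensional location parameters. arXiv:1506.08467.
\item Feng, L. (2026). High-dimensional data analysis for elliptically symmetric distributions. arXiv:2604.13944.
\item Feng, L., Liu, B. and Ma, Y. (2021). An inverse norm sign test of location parameter for high-dimensional data. {\it J. Bus. Econom. Statist.} 39, 807--815.
\item Hall, P. (1984). Central limit theorem for integrated square error of multivariate nonparametric density estimators. {\it J. Multivariate Anal.} 14, 1--16.
\item Hallin, M. and Paindaveine, D. (2002). Optimal tests for multivariate location based on interdirections and pseudo-Mahalanobis ranks. {\it Ann. Statist.} 30, 1103--1133.
\item Ingster, Yu. I. and Suslina, I. A. (2003). {\it Nonparametric Goodness-of-Fit Testing under Gaussian Models}. Springer.
\item Lyons, T. J. and Zheng, W. (1988). A crossing estimate for the canonical process on a Dirichlet space and a tightness result. {\it Ast\'erisque} 157--158, 249--271.
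\item Nordhausen, K., Oja, H. and Paindaveine, D. (2009). Signed-rank tests for location in the symmetric independent component model. {\it J. Multivariate Anal.} 100, 821--834.
\item Reeves, G. (2016). Conditional central limit theorems for Gaussian projections. arXiv:1612.09252.
\item Wang, L., Peng, B. and Li, R. (2015). A high-dimensional nonparametric multivariate test for mean vector. {\it J. Amer. Statist. Assoc.} 110, 1658--1669.
\item Yan, G., Zhao, P. and Feng, L. (2025). Inverse norm weighted maxsum test for high dimensional location parameters. arXiv:2501.14168.
\item Yin, Y. Q., Bai, Z. D. and Krishnaiah, P. R. (1988). On the limit of the largest eigenvalue of the large dimensional sample covariance matrix. {\it Probab. Theory Related Fields} 78, 509--521.
\end{list}}
\end{document}
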